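\documentclass[12pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\0}{{\mathbf0}}
\newcommand{\1}{{\mathbf1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cut}{\,|\,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Equilibrium Numbers in Bimatrix Games\\
with Few Rows: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nondegenerate bimatrix game cannot have more equilibria than
its best-response polytopes have vertices.
For $d\times n$ games with $d$ fixed, Ickstadt, Theobald, and
von Stengel (2026) showed that suitably labeled dual cyclic
polytopes reach the maximum vertex number up to a fraction of
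$O(1/n)$.
We prove this by a birthday argument.
A vertex is a distribution of at most $\ell=\lfloor d/2\rfloor$
balls into $n+1$ bins. It can fail to be an equilibrium only if
two balls collide or a ball lands in an end bin.
The exact form of this rule gives their equilibrium count and
their error constants for all parities of $d$ and $n$ together.
It also bounds the missing fraction by $\ell(\ell+1)/(2n)$ for
all $d$ and~$n$.
In addition, we shorten their proofs that $3\times n$ games can
have $2n+1$ Nash equilibria for $n\ge5$, and that the labeling
of the dual cyclic polytopes is optimal for $d\in\{4,6\}$ and
even~$n$.
\end{abstract}

\section{Introduction}

A generic bimatrix game has finitely many Nash equilibria, and
it is a long-standing question how large their number can be.
Different equilibria use different vertices of a polytope
defined by the payoffs.
For a $d\times n$ game, this polytope has dimension $d$ and at
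most $d+n$ facets, so the Upper Bound Theorem limits the number
of equilibria \citep{keiding}.

\citet{ITvS26} proved that this limit is asymptotically attained
when $d$ is fixed and $n$ grows.
Their games come from two dual cyclic polytopes, where one of
them has its labels exchanged in adjacent pairs.
Their main general result (Theorem~7 of that paper) counts the
equilibria of these games, and states that only a fraction
$O(1/n)$ of the vertices are not equilibria.
Their Theorem~8 determines the constant in this estimate.
This paper gives a single short proof of both theorems.

\subsection{Our results and methods}

A vertex of a dual cyclic polytope is a bitstring in which $n$
0's leave $n+1$ \textit{gaps} that are filled with pairs of~1's,
with possibly one extra~1 at either end.
Our main observation (Lemma~\ref{l-gaps}) is that the
equilibrium condition is a \textit{capacity constraint} on these
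gaps.
Every second gap may hold at most one pair, or none if it is at
an end of the string, and the other gaps are unrestricted.

Theorem~\ref{t-main} follows directly.
Counting the admissible fillings gives one formula for the
number of equilibria.
Counting the overfull gaps, as in the birthday problem, gives
the error term together with its constant.
The earlier proof lists the equilibria separately for the four
parities of $d$ and~$n$, estimates the resulting binomial sums,
and then expands these sums to second order to find the
constants.
None of these steps is needed here.
We also obtain an explicit error bound that does not require $d$
to be fixed.

We treat two companion results of \citet{ITvS26} as well.
Section~\ref{s-3} constructs $3\times n$ games with $2n+1$ Nash
equilibria for $n=3$ and $n\ge5$ (their Corollary~2), without a
coloring theorem for planar graphs.
Subsection~\ref{s-46} derives from Lemma~\ref{l-gaps} that, for
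$d\in\{4,6\}$ and even $n$, no labeling of the two dual cyclic
polytopes has more equilibria (their Theorems 5 and~6).
We do not reprove their computer-assisted results, such as the
upper bound of 17 Nash equilibria for $4\times5$ games.

\subsection{Related work}

The games in Section~\ref{s-cyc} are not new.
The exchange of adjacent labels, and the fact that strings built
from 00, 11, and 0110 are then equilibria, are due to
\citet{vS1999} for square games of even size, and were extended
to all sizes by \citet{ITvS26}.
This fact is one direction of Lemma~\ref{l-gaps}.
Counting the vertices by their pairs of 1's is standard.
What we add is the description of the equilibria by capacities,
and its use to count the non-equilibria directly.

For three rows, we follow \citet{ITvS26} in using unit vector
games \citep{balthasar,SvS2016} and in cutting off a vertex with
three planes.
In dual form, both operations in Section~\ref{s-3} are known
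from the generation of triangulations with even degrees
\citep{batagelj}.
The only change is that we carry the colors along.
The bound for simplices in Subsection~\ref{s-46} and its proof
are taken from \citet[Corollary~1]{ITvS25}; for triangles it was
used by \citet{keiding}.

\section{Background}

Throughout, $d$ and $n$ are positive integers, $N=d+n$, and
$[N]=\{1,\ldots,N\}$.
The all-zero and all-one vectors are written $\0$ and~$\1$.

\subsection{Games and labeled polytopes}
\label{s-games}

The \textit{best-response polytopes} of a $d\times n$ game
$(A,B)$ are
\begin{equation}
\label{PQ}
P=\{x\in\reals^d\mid x\ge\0,~B\T x\le\1\},\qquad
Q=\{y\in\reals^n\mid Ay\le\1,~y\ge\0\}.
\end{equation}
We assume that they are bounded, which can be arranged by
shifting the payoffs.
In each polytope, the inequalities carry the \textit{labels}
$1,\ldots,N$ in the order shown, and a point has the labels of
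the inequalities that are tight at it.
The game is \textit{nondegenerate} if points of $P$ have at most
$d$ labels and points of $Q$ have at most~$n$.
An \textit{equilibrium} is a pair $(x,y)\in P\times Q$ that has
all $N$ labels.
Up to scaling, the equilibria other than $(\0,\0)$ are the Nash
equilibria of the game; see, for example, \citet{SvS2016}.
In a nondegenerate game, $x$ and $y$ are vertices with
complementary sets of labels, so each determines the other.
We then call $x$ an \textit{equilibrium vertex}.

Conversely, let polytopes of dimensions $d$ and $n$ each be given
by $N$ inequalities with distinct labels in~$[N]$, of which at
most $d$, respectively $n$, are tight at any point.
If some vertex pair has all labels, then these polytopes come
from a nondegenerate $d\times n$ game
\citep[Prop.~2.1]{vS1999}.
To reach the form (\ref{PQ}), use the slacks of the inequalities
that are tight at this pair as coordinates, scale the other
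inequalities to have right-hand side~1, and renumber the labels.

\subsection{Dual cyclic polytopes}

The dual cyclic polytope $C_d(N)^\Delta$ is a simple
$d$-polytope with $N$ inequalities in a standard order.
Describe a vertex by the bitstring $b=b_1\cdots b_N$ that has
$b_i=1$ when the $i$th inequality is tight.
By \citet{gale}, the vertices are exactly the \textit{Gale
strings} with $d$ 1's, that is, the strings that have an even
number of 1's between any two consecutive~0's.
Let $g(d,n)$ be their number.
By the Upper Bound Theorem \citep{mcmullen}, no simple
$d$-polytope with at most $N$ facets has more vertices.
A nondegenerate $d\times n$ game therefore has at most
$g(d,n)-1$ Nash equilibria.

Write a Gale string with $d$ 1's and $n$ 0's as
\[
b=1^{a_0}\,0\,1^{a_1}\,0\,\cdots\,0\,1^{a_n}.
\]
We call the possibly empty run $1^{a_j}$ \textit{gap}~$j$, and
say that it holds $\lfloor a_j/2\rfloor$ \textit{pairs}.
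Gaps $0$ and $n$ are the \textit{end} gaps.
The others are \textit{inner} gaps, and have even length.
The \textit{type} $\eps\in\{0,1\}$ of $b$ is the parity of~$a_0$.
It fixes the parity of $a_n$ and the total number of pairs,
which is
\[
m_\eps=\lfloor (d-\eps)/2\rfloor .
\]
So the vertices of type $\eps$ correspond to the ways of
distributing $m_\eps$ identical pairs over $n+1$ gaps.
With $M(m)=\binom{n+m}{m}$, and $M(m)=0$ for $m<0$, this gives
\begin{equation}
\label{g}
g(d,n)=M(m_0)+M(m_1).
\end{equation}

\section{Games with three rows}
\label{s-3}

By (\ref{g}), $g(3,n)=2n+2$.
The following theorem shows that all these vertices can be
equilibrium vertices if $n=3$ or $n\ge5$.
It is not used in Section~\ref{s-cyc}.

\begin{theorem}
\label{t-3}
Let $n=3$ or $n\ge5$.
Then the maximum number of Nash equilibria of a nondegenerate
$3\times n$ game is $2n+1$.
\end{theorem}

\begin{proof}
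Call a simple 3-polytope \textit{colored} if each facet has one
of the colors $1,2,3$ and all three colors meet at every vertex.
The cube is colored by giving opposite facets the same color.
We enlarge a colored polytope by shallow cuts, each of which
keeps it simple and adds one facet and two vertices.
Edges and vertices are named by the facets that contain them.

\textit{Adding two facets.}
Take an edge $FG$ with endpoints $FGH$ and $FGH'$, so that $H$
and $H'$ have the same color.
Cut off the edge $FG$ by a new facet $X$, and then the edge $XG$
by a new facet~$Y$.
The new vertices are the ends of the edges $FX$, $XY$, $YG$ on
$H$ and~$H'$.
Color $X$ like $G$, and $Y$ like~$F$.

\textit{Adding three facets.}
Cut off a vertex $FGH$ by $X$, then the edge $FX$ by $Y$, and
then the edge $GY$ by~$Z$.
The new vertices are
$XGH$, $FYH$, $FGZ$, $XYH$, $XGZ$, $FYZ$, and $XYZ$.
Color $X,Y,Z$ like $F,G,H$, respectively.

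Starting from the cube, these steps give a colored polytope $P$
with $3+n$ facets and $2n+2$ vertices for $n=3$ and every
$n\ge5$.
Choose affine coordinates at a vertex so that $P$ has the form
(\ref{PQ}) and the facet $x_i=0$ has color~$i$.
Let the $j$th column of $A$ be the $i$th unit vector, where $i$
is the color of the facet $(B\T x)_j=1$.
Then $Q$ is a product of three simplices, and the game $(A,B)$
is nondegenerate.

For a vertex $x$ of $P$, let $y_j=1$ if $(B\T x)_j=1$, and
$y_j=0$ otherwise.
Exactly one facet of color $i$ contains~$x$.
Hence $(Ay)_i=1$ if $x_i>0$, and $(Ay)_i=0$ if $x_i=0$.
So $y\in Q$, and $(x,y)$ has all labels.
\end{proof}

\section{Games from dual cyclic polytopes}
\label{s-cyc}

From now on, $P=C_d(N)^\Delta$ and $Q=C_n(N)^\Delta$.
The $i$th inequality of $P$ has label $i$, and the $i$th
inequality of $Q$ has label $\pi(i)$.
Here $\pi$ is the \textit{swap permutation}
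$(1\;2)(3\;4)\cdots$, which fixes $N$ if $N$ is odd.
Thus a vertex $b$ of $P$ is an equilibrium vertex if and only if
the string $b^*$ with
\[
b^*_i=1-b_{\pi(i)}\qquad(i\in[N])
\]
is a Gale string.
Let $E(d,n)$ be the number of these vertices.

\subsection{Equilibria and the capacity of gaps}

In a string of type $\eps$, call gap $j$ \textit{odd} if
$j+\eps$ is odd, and \textit{even} otherwise.

\begin{lemma}
\label{l-gaps}
A vertex of $P$ is an equilibrium vertex if and only if every
odd inner gap holds at most one pair, and every odd end gap
holds no pair.
\end{lemma}

\begin{proof}
Cut the Gale string $b$ into \textit{blocks}
$b_1b_2\cut b_3b_4\cut\cdots$, where the last block is a single
bit if $N$ is odd.
The map $b\mapsto b^*$ exchanges the blocks 00 and 11, keeps the
blocks 01 and 10, and flips the single bit.
We claim that $b^*$ is a Gale string if and only if $b$ has no
two consecutive blocks of the form
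\begin{equation}
\label{bad}
01\cut11,\qquad 11\cut10,\qquad 01\cut1\,.
\end{equation}
Each of these creates a substring 010 in $b^*$, which is not
allowed.
Conversely, suppose none of them occurs.
Because $b$ does not contain 010, any block after a block 01 is
then 10, and any block before a block 10 is~01.
The same then holds for~$b^*$.
Apart from possibly the first and last bit of $b^*$, each of its
1's therefore lies in a block 11 or in the middle of $01\cut10$.
So $b^*$ is a Gale string.

It remains to express (\ref{bad}) in terms of gaps.
The $j$th 0 of $b$ has position
$j+a_0+\cdots+a_{j-1}\equiv j+\eps\pmod2$.
Hence the odd gaps are those that follow a 0 in an odd position
or precede a 0 in an even position.
One of the first two patterns in (\ref{bad}) thus occurs exactly
if some odd gap has length at least~3, and the third exactly if
gap $n$ is odd and has length~2.
Because inner gaps have even length, and gap~0 has odd length
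whenever it is odd, this is the stated condition.
\end{proof}

For example, let $d=4$ and $n=5$.
For type~0, two pairs go into gaps with capacities
$(\infty,1,\infty,1,\infty,0)$, which admits 13 of the 21
distributions.
For type~1, one pair goes into gaps with capacities
$(0,\infty,1,\infty,1,\infty)$, which admits 5 of~6.
So 18 of the 27 vertices are equilibrium vertices.

\subsection{Almost all vertices are equilibria for large $n$}

The equilibrium count uses the Delannoy numbers
\[
\sigma(m,q)=\sum_{i=0}^{\min(m,q)}
\frac{(m+q-i)!}{i!\,(m-i)!\,(q-i)!}\,.
\]

\begin{theorem}
\label{t-main}
Let $P$ and $Q$ be the dual cyclic polytopes with the swap
labeling, and let $\ell=\lfloor d/2\rfloor$.

\textup{(a)}
For all $d$ and $n$, the number of equilibrium vertices of $P$ is
\[
E(d,n)=
\sigma\bigl(\lfloor\tfrac d2\rfloor,\lfloor\tfrac n2\rfloor\bigr)+
\sigma\bigl(\lfloor\tfrac{d-1}2\rfloor,\lfloor\tfrac{n-1}2\rfloor\bigr).
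\]

\textup{(b)}
For all $d$ and $n$, the fraction $1-E(d,n)/g(d,n)$ of
non-equilibrium vertices is at most $\binom{\ell+1}2/n$.

\textup{(c)}
For fixed $d$ and growing $n$, this fraction is
$\binom\ell2/n+O(1/n^2)$ if $d$ and $n$ are both even, and
$\binom{\ell+1}2/n+O(1/n^2)$ otherwise.
\end{theorem}

\begin{proof}
Consider one type $\eps$, and let $m=m_\eps$ and
$q=\lfloor(n-\eps)/2\rfloor$.
There are $q+1$ even gaps, with $q$ odd inner gaps between them.
The remaining $r=n-2q\le2$ gaps are odd end gaps.

By Lemma~\ref{l-gaps}, an equilibrium vertex is obtained by
putting one pair into each of $i$ odd inner gaps, for some $i$,
and distributing the other $m-i$ pairs over the even gaps.
This can be done in
$\sum_i\binom qi\binom{q+m-i}{q}=\sigma(m,q)$ ways.
Adding the two types gives~(a).

A non-equilibrium vertex has an overfull gap.
A given odd inner gap is overfull for $M(m-2)$ vertices of
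type~$\eps$, as one sees by removing two pairs from it.
Likewise, a given odd end gap is overfull for $M(m-1)$ of them.
So the fraction $f_\eps$ of non-equilibria among the vertices of
type $\eps$ is zero if $m=0$, and otherwise, using $q\le n/2$,
\begin{equation}
\label{union}
\begin{split}
f_\eps&\le\frac{q\,M(m-2)+r\,M(m-1)}{M(m)}\\
&=\frac{q\,m(m-1)}{(n+m)(n+m-1)}+\frac{r\,m}{n+m}
~\le~\frac{\gamma_\eps}n\,,
\qquad\text{where }\gamma_\eps=\binom m2+r\,m .
\end{split}
\end{equation}
For fixed $d$, both inequalities are tight up to $O(1/n^2)$.
For the second, this holds because $q\ge n/2-1$.
For the first, the overcount is at most the number of ways to
choose a vertex together with two of its overfull gaps.
This is at most $q^2M(m-4)+2q\,M(m-3)+M(m-2)=O(n^{m-2})$,
whereas $M(m)\ge n^m/m!$\,.

The fraction in (b) and (c) is the average of $f_0$ and $f_1$
with weights proportional to $M(m_0)$ and $M(m_1)$.
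If $d$ is odd, then $m_0=m_1=\ell$ and the two values of $r$ sum
to~2, so the average of $\gamma_0$ and $\gamma_1$ is
$\binom\ell2+\ell=\binom{\ell+1}2$.
If $d$ is even, then $\gamma_0$ is $\binom\ell2$ for even $n$
and $\binom{\ell+1}2$ for odd~$n$.
Type~1 then has relative weight $O(1/n)$, and
$\gamma_1\le\binom{\ell-1}2+2(\ell-1)<\binom{\ell+1}2$.
This proves (b) and~(c).
\end{proof}

Written out for the four parities, parts (a) and (b) give
Theorem~7 of \citet{ITvS26}.
Part (c) is their Theorem~8.
Indeed, by (\ref{g}), $g(d,n)$ is $n^\ell/\ell!+O(n^{\ell-1})$
for even $d$, and twice that for odd~$d$.
For fixed $d\ge4$, the number of non-equilibrium vertices is
therefore $c\,n^{\ell-1}/\ell!+O(n^{\ell-2})$, where
$c=\binom\ell2$ if $d$ and $n$ are even,
$c=\binom{\ell+1}2$ if $d$ is even and $n$ is odd, and
$c=\ell(\ell+1)$ if $d$ is odd.

Because $E(d,n)>0$, the two polytopes define a nondegenerate
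game as in Subsection~\ref{s-games}, with $E(d,n)-1$ Nash
equilibria.

\begin{corollary}
For all $d$ and $n$, with $\ell=\lfloor d/2\rfloor$, the maximum
number of Nash equilibria of a nondegenerate $d\times n$ game
lies between
\[
\Bigl(1-\frac{\ell(\ell+1)}{2n}\Bigr)\,g(d,n)-1
\qquad\text{and}\qquad g(d,n)-1\,.
\]
In particular, the upper bound is asymptotically tight whenever
$d^2/n\to0$.
\end{corollary}

\subsection{$4\times n$ and $6\times n$ games}
\label{s-46}

\begin{theorem}
\label{t-46}
Let $d\in\{4,6\}$, let $n$ be even, and let $P$ and $Q$ be the
dual cyclic polytopes.
Then no permutation of the labels of $Q$ gives more equilibria
than the swap permutation.
\end{theorem}

\begin{proof}
Read the strings cyclically, which merges the two end gaps.
Because $d$ and $N$ are even, the Gale strings are those whose
0's are alternately in odd and even positions around the cycle.
The two end gaps are both even for type~0, and are both odd and
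of odd length for type~1.
So by Lemma~\ref{l-gaps}, a vertex is an equilibrium vertex for
$\pi$ exactly if every 0 in an odd position is followed by a run
of at most two~1's.

Fix the 0's in even positions.
They cut the cycle into arcs with $2s_i+1$ positions, for
$i\in[n/2]$, where $\sum_is_i=d/2$.
A vertex is completed by placing one 0 in each arc $i$, in any
of its $s_i+1$ odd positions.
It is an equilibrium vertex for $\pi$ exactly if each of these
0's is in the last or second-to-last odd position of its arc.
This gives
\begin{equation}
\label{prod}
\textstyle\prod_i\min(s_i+1,2)
\end{equation}
equilibria.

Now let $Q$ have any labeling.
Vertices of $P$ that differ only within one arc have all their
labels in a common set of size $d+1$.
Their complementary vertices in $Q$ share the other $n-1$
labels, and thus lie on one edge of~$Q$.
So at most two of these vertices of $P$ are equilibrium
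vertices.
Because $d/2\le3$, at most one arc has $s_i\ge2$.
If there is such an arc, apply this bound to it; every other arc
offers at most two choices anyway.
Hence, for every choice of the 0's in even positions, the number
of equilibria is at most~(\ref{prod}).
\end{proof}

\subsection{Discussion}

The two terms of $\gamma_\eps$ in (\ref{union}) explain the
constants in Theorem~\ref{t-main}(c).
For fixed $d$, collisions in odd gaps cost a fraction of about
$\binom\ell2/n$ of the vertices.
If $d$ or $n$ is odd, then a typical vertex has on average one
odd end gap, which costs about $\ell/n$ more.

The proof of Theorem~\ref{t-46} stops at $d=6$ because for $d=8$
two arcs can have $s_i=2$.
Of the nine resulting vertices, four are equilibrium vertices
for $\pi$, whereas the argument with edges of $Q$ permits six.

\end{document}
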